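# A Short Proof for the K-C Facets of the Min-Max K-vehicles Windy Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benavent, Corberán, Plana and Sanchis extended the K-C and K-C₀₂ inequalities to the Min-Max K-vehicles Windy Rural Postman Problem and determined when their disaggregate and P-aggregate versions induce facets. We give a short, self-contained proof of their result under the same hypotheses on the configuration. The eight families involved are written as one inequality. For a nonempty proper subset of the fleet, it induces a facet exactly when the subset has one vehicle or the constant term is nonzero. The proof needs no rank computation and no previous polyhedral result. The same tools settle the aggregate and lifted aggregate inequalities, whose facet statements need two small exceptions.

**Keywords:** Windy Rural Postman Problem, multivehicle, K-C inequalities, facets.

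## 1 Introduction

In a windy graph, the cost of an edge depends on the direction in which it is traversed. The Windy Rural Postman Problem (WRPP) asks for a cheapest closed walk covering a given set of required edges. In the Min-Max K-vehicles WRPP, several vehicles based at a depot share these edges, and the cost of the most expensive tour is minimized.

Min-max postman problems go back to Frederickson, Hecht and Kim [8] and are surveyed in [4]. K-C inequalities were introduced by Corberán and Sanchis [7] for the undirected Rural Postman Problem. Corberán, Plana and Sanchis [6] proved that K-C and K-C₀₂ inequalities induce facets in the windy case with one vehicle. Benavent et al. formulated the multivehicle problem in [2]. In [3] they obtained versions of these inequalities for one vehicle (*disaggregate*), for a subset of the fleet (*P-aggregate*) and for the whole fleet (*aggregate*).

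The central result of [3] is that the disaggregate and P-aggregate versions are valid and, apart from two identified cases, facet-inducing (Theorems 5 to 8 there). The facet proofs start from the theorem of [6] and the dimension formula of [2], and then compute the rank of large block matrices of solutions.

In this work we prove that result directly. A change of coefficients lets us treat K-C and K-C₀₂ inequalities together. Validity follows by counting the traversals of K cuts. For the facet property, we let each vehicle of the subset work in turn, while a vehicle outside it services the remaining edges. Any equation of the face is then a multiple of the inequality on each vehicle, and the constant term forces these multiples to agree unless it is zero. This also explains the two exceptional cases.

Most of the tours we use come from Notes 1 to 3 and the proofs of [3]. Comparing tight solutions to determine an equation is the standard indirect method. Passing from facets for one agent to facets for several is also a known idea, used for instance in Steiner tree packing [9]. One-vehicle polyhedra with optional service are studied in [1] and, as a step towards several vehicles, in [5]. No result of these papers is needed below.

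Section 2 fixes the notation. The main result is proved in Sections 3.1 and 3.2. Section 3.3, which is not needed for it, covers the aggregate inequalities (Theorems 1 to 4 of [3]) and corrects two of those statements. All references to [3] are to the authors' repository version.

## 2 The Min-Max K-vehicles Windy RPP

Let $G=(V,E)$ be a connected graph with a depot and a set $E_R\subseteq E$ of required edges. There are $N\ge2$ vehicles; the letter $K$ is reserved for the inequalities. We write $(S:S')$ for the set of edges between $S$ and $S'$, and $E_R(S)$ for the set of required edges with both ends in $S$. For a vector $y$ and an edge set $F$, $y(F)=\sum_{e\in F}y_e$.

A *circulation* is a vector $x$, with one component for each direction of each edge, that satisfies the symmetry equations: inflow equals outflow at every vertex. We identify a closed walk with its vector of traversals. Closed walks span the space of circulations.

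A *route* is a pair $(x,y)$, where $x$ is a nonnegative integer circulation and $y\in\{0,1\}^{E_R}$ marks the serviced edges. Every serviced edge must be traversed by $x$ and connected to the depot in the support of $x$. A *solution* consists of $N$ routes $(x^k,y^k)$ such that

$$\sum_{k=1}^N y^k_e=1\qquad\forall e\in E_R.\tag{1}$$

These are exactly the solutions of the formulation in [3], and KWRPP(G) denotes their convex hull. A vehicle may be idle, any closed walk may be added to a route, and routes servicing disjoint sets add up to a route.

We use the usual facet criterion. Let $A$ be the affine space defined by (1) and the symmetry equations, and consider a valid inequality that has both tight and non-tight solutions. Suppose that every linear function that is constant on the tight solutions agrees on $A$, up to a constant, with a multiple of the linear part of the inequality. Then the tight solutions span a hyperplane of $A$ and the polyhedron spans $A$, so the inequality induces a facet.

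## 3 Facet inducing inequalities

### 3.1 K-C and K-C₀₂ configurations

A *configuration* consists of:

- a partition $M_0,\dots,M_K$ of $V$ such that each $G(M_i)$ is connected and each $(M_{i-1}:M_i)$ is nonempty, and
- a set $F\subseteq(M_0:M_K)$ of required edges, with $|F|$ positive and even.

Put $\varepsilon=0$ for K-C inequalities, where $K\ge3$, and $\varepsilon=1$ for K-C₀₂ inequalities, where $K\ge2$. Define

$$\beta=K-2+\varepsilon\ge1,\qquad \alpha=2(K-1)+\beta|F|.$$

The sets $M_1,\dots,M_{K-1}$ are called *interior*, and $M_d$ is the set containing the depot. An edge is *internal* if it lies inside one set, *direct* if it belongs to $(M_0:M_K)$, and *ordinary* otherwise. For a non-internal edge $h$, we write $h^+$ for its traversal upwards, towards the set of larger index, and $h^-$ for its traversal downwards.

Let $a(x)$ be the linear function with the following coefficients, which we call *costs* from now on:

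- $0$ on internal edges,
- $|i-j|$ in both directions on ordinary edges in $(M_i:M_j)$,
- $\beta+\varepsilon$ on $h^+$ and $\beta-\varepsilon$ on $h^-$, for each direct edge $h$.

For $\varepsilon=0$, this is the left-hand side of the K-C inequality. The usual K-C₀₂ coefficients are $0$ from $M_0$ to $M_1$, $2$ from $M_1$ to $M_0$, $1$ between other consecutive sets, $K-1$ on direct edges, and shortest path lengths elsewhere. Adding $1$ to those leaving $M_0$ and subtracting $1$ from those entering $M_0$ gives our coefficients for $\varepsilon=1$. This does not change the value of any circulation.

**Note 1** We describe a closed walk by listing only its non-internal traversals. Since the graphs $G(M_i)$ are connected, the walk can be completed at no cost so that it covers all vertices and internal edges of the sets it meets. We always complete it in this way.

Fix an edge $p_i\in(M_{i-1}:M_i)$ for $i=1,\dots,K$, and let

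$$C_i=p_i^++p_i^-,\qquad U=p_1^++\dots+p_K^+,\qquad D=p_1^-+\dots+p_K^-.$$

Let $B$ traverse half of the edges of $F$ upwards and the other half downwards. Let $B'$ be obtained from $B$ by reversing one upward traversal. Their costs are $\beta|F|$ and $\beta|F|-2\varepsilon$.

A *full tour* is a closed walk of cost $\alpha$ that covers all vertices, all internal edges and all edges of $F$. The following are full tours, and every edge of $G$ is traversed by one of them.

(i) $T_i=B+\sum_{j\ne i}C_j$, for $i=1,\dots,K$.

(ii) For an ordinary edge $h\in(M_i:M_j)$ with $i<j$, take $T_K$ if $j<K$ and $T_1$ otherwise. Replace $p_{i+1}^++\dots+p_j^+$ by $h^+$, or replace $p_{i+1}^-+\dots+p_j^-$ by $h^-$.

(iii) $B+U+h^-$, for each direct edge $h$.

(iv) If $\varepsilon=0$, the tours $B+D+h^+$. If $\varepsilon=1$, the tours $B'+2U$ and $B'+U+h^+$. Here $h$ is any direct edge.

We also need two other kinds of closed walk.

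(v) For $1\le j\le K-1$, the walk $T_j-C_{j+1}$ traverses $F$, meets every set except $M_j$, and costs $\alpha-2$.

(vi) For $F_1\subset F$ of odd size, let $R(F_1)$ consist of $U$ and one traversal of each edge of $F_1$, with one more of these downwards than upwards. It meets every set and costs $2(K-1)+\beta(|F_1|-1)$. In particular, $R(F\setminus\{h\})$ costs $\alpha-2\beta$ for $h\in F$.

**Lemma 1** *A linear function $g(x)$ that is constant on the full tours agrees on circulations with a multiple of $a(x)$.*

**Proof:** The edges $p_1,\dots,p_K$ and a spanning tree of each $G(M_i)$ form a spanning tree of $G$. Adding $\pi_v-\pi_u$ to every coefficient $g_{uv}$ does not change $g$ on circulations. Choose the numbers $\pi_v$ along the tree so that each tree edge has the same coefficient in both directions.

A closed walk inside one set can be added to a full tour, so $g$ vanishes on it. Apply this to the back-and-forth traversal of each internal tree edge, and then to the cycle that each other internal edge closes with the tree. It follows that all internal coefficients are zero.

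By (i), all the values $g(C_i)$ are equal. After subtracting a multiple of $a$, we may therefore assume that the coefficients of the $p_i$ are zero as well. The constant value of $g$ is now $g(B)$. By (ii), all ordinary coefficients are zero. By (iii), $g(h^-)=0$ for every direct edge $h$, and by (iv), $g(h^+)=0$. ♦

### 3.2 Disaggregate and P-aggregate inequalities

Let $\eta=1$ if the depot is in an interior set, and $\eta=0$ otherwise. Let $H$ consist of one required edge inside each interior set other than $M_d$, so that $|H|=K-1-\eta$. Required edges outside $F\cup H$ may lie anywhere in $G$. For a set $\Omega$ of $P\ge1$ vehicles, consider

$$\sum_{k\in\Omega}a(x^k)\ \ge\ 2\eta+2\sum_{k\in\Omega}y^k(H)+\beta\Big(2\sum_{k\in\Omega}y^k(F)-|F|\Big).$$

The four choices of $(\varepsilon,\eta)$ give the disaggregate inequalities (11)–(14) of [3] when $P=1$, and its P-aggregate inequalities (15)–(18) when $1<P<N$. With

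$$\varphi(x,y)=a(x)-2y(H)-2\beta\,y(F),\qquad b=2\eta-\beta|F|,$$

the inequality reads

$$\sum_{k\in\Omega}\varphi(x^k,y^k)\ge b.\tag{2}$$

Note that $b=0$ exactly when the depot is in an interior set, $|F|=2$ and $\beta=1$. The last condition means $K=3$ for K-C inequalities and $K=2$ for K-C₀₂ inequalities.

**Theorem 1** *Inequality (2) is valid for KWRPP(G), for every nonempty $\Omega$.*

**Proof:** The routes of $\Omega$ add up to a route $(x,y)$, so it suffices to show that $\varphi(x,y)\ge b$. Costs are nonnegative, so we may discard the components of $x$ not containing the depot. Then $x$ is a closed walk through the depot, possibly trivial.

Let $q$ be the number of interior sets it meets, and put $m=2y(F)-|F|$. Since $q\ge y(H)+\eta$, it is enough to prove

$$a(x)\ge2q+\beta m.$$

Let $n$ be the number of direct traversals, so that $n\ge y(F)\ge m$. Let $s$ be the number of downward direct traversals minus the number of upward ones. Let $t_i$ count the ordinary traversals between $M_0\cup\dots\cup M_{i-1}$ and $M_i\cup\dots\cup M_K$. Each of these $K$ cuts is crossed equally often in both directions, and hence

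$$a(x)=\beta n-\varepsilon s+\sum_{i=1}^Kt_i,\qquad t_i\ge|s|,\qquad t_i\equiv s\equiv n \pmod 2.\tag{3}$$

If $|s|\ge2$, then $a(x)\ge\beta m+2(K-\varepsilon)\ge\beta m+2q$.

If $|s|=1$, then $n$ is odd and $m$ is even, so $n\ge m+1$. Thus $a(x)\ge\beta m+\beta+K-\varepsilon=\beta m+2(K-1)\ge\beta m+2q$.

If $s=0$, all the $t_i$ are even. If the walk avoids $M_0\cup M_K$, then $\beta m=-\beta|F|\le-2$ and $a(x)\ge2(q-1)$, which suffices. Otherwise, suppose that exactly $z$ of the $t_i$ are zero. When $t_i=t_j=0$ with $i<j$, the walk cannot enter $M_i\cup\dots\cup M_{j-1}$. It therefore misses at least $z-1$ interior sets, so $q\le K-z$ and $a(x)\ge\beta m+2(K-z)\ge\beta m+2q$. ♦

**Theorem 2** *Let $1\le P<N$. Inequality (2) is facet-inducing for KWRPP(G) if, and only if, $P=1$ or $b\ne0$.*

**Proof:** Call a route *tight* if $\varphi=b$ on it. A full tour servicing exactly $F\cup H$ is tight. Moreover:

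(∗) For each $e\in E_R$, some tight route services exactly the symmetric difference of $F\cup H$ and $\{e\}$.

Indeed, use a full tour through $e$ if $e\notin F\cup H$, a walk of type (v) if $e\in H$, and $R(F\setminus\{e\})$ if $e\in F$.

Assume that vehicle $N$ is not in $\Omega$. Any $k\in\Omega$ and any tight route $r$ give a tight solution $X(k,r)$: vehicle $k$ follows $r$, vehicle $N$ traverses all of $G$ and services the remaining edges, and the others are idle. Adding $C_1$ to $x^k$ gives a non-tight solution.

Suppose that a linear function $\sum_k g_k(x^k,y^k)$ takes the constant value $\gamma$ on the tight solutions. Using (1), we may assume that $g_N$ has no $y$ terms.

Consider first a vehicle $l\notin\Omega$. Any closed walk can be added to $x^l$, so the $x$ terms of $g_l$ vanish on circulations and can be dropped. In particular, $g_N=0$. If $l\ne N$ and $e\in E_R$, choose a tight route $r$ that does not service $e$. In $X(k,r)$, let $l$ also traverse all of $G$ and take over $e$ from vehicle $N$. The solution remains tight, so the coefficient of $y^l_e$ is zero. Hence $g_l=0$.

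Now let $k\in\Omega$. The solutions $X(k,r)$ show that $g_k(r)=\gamma$ for every tight route $r$. By Lemma 1, applied to the full tours servicing $F\cup H$, we can write $g_k=\lambda_k\varphi+w\cdot y$. Then $w\cdot y$ is constant on tight routes, and (∗) gives $w=0$. Therefore

$$g_k=\lambda_k\varphi\quad\text{and}\quad\gamma=\lambda_kb\qquad\forall k\in\Omega.$$

If $P=1$ or $b\ne0$, all the $\lambda_k$ are equal, and (2) induces a facet.

If $P\ge2$ and $b=0$, then (2) is the sum of the valid inequalities $\varphi(x^k,y^k)\ge0$, $k\in\Omega$. Its face is contained in the proper face induced by any one of them. The inclusion is strict, as we see by adding $C_1$ to another vehicle of $\Omega$ in a tight solution. So (2) does not induce a facet. ♦

Theorems 1 and 2 give Theorems 5 to 8 of [3] in full.

### 3.3 Aggregate inequalities

In this section we assume, as [3] does for the aggregate inequalities, that every required edge outside $F$ is internal and that every interior set contains a required edge. When $\Omega$ is the whole fleet, (1) turns (2) into the *aggregate inequality*

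$$\sum_{k=1}^Na(x^k)\ge\alpha.\tag{4}$$

Call $M_0\cup M_K,M_1,\dots,M_{K-1}$ the *classes*. Let $\varepsilon=0$, and let $e\ne f$ be required edges lying in one class that does not contain the depot. For a partition of the fleet into nonempty sets $I_1,I_2$, the *lifted aggregate K-C inequality* is

$$\sum_{k=1}^Na(x^k)\ge\alpha-2+2\sum_{k\in I_1}y^k_e+2\sum_{k\in I_2}y^k_f.\tag{5}$$

**Theorem 3** *Inequality (5) is valid for KWRPP(G).*

**Proof:** By (4), we need only show that the total cost is at least $\alpha+2$ when different vehicles service $e$ and $f$. Discard from each route the components not containing the depot, and apply (3) to the sum of the routes. This walk traverses $F$ and meets every set, so $n\ge|F|$ and at most one $t_i$ is zero.

Choose $i$ with $t_i$ minimum. The edges $p_1,\dots,p_K$ join the classes in a cycle. Hence there is a $j$ such that removing $p_i$ and $p_j$ from this cycle separates the depot from the class of $e$ and $f$. Two vehicles cross the corresponding cut of $G$ twice each, so $t_i+t_j\ge4$.

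If $n$ is even, the other $K-2$ counts are at least $2$, and the cost is at least $\beta|F|+2K=\alpha+2$. If $n$ is odd, they are at least $1$, and the cost is at least $\beta(|F|+1)+K+2=\alpha+2$. ♦

**Theorem 4** *Under the assumptions of this section, the following hold for KWRPP(G).*

*(a) The aggregate K-C inequality is facet-inducing if, and only if, the depot is in $M_0\cup M_K$ and each interior set contains exactly one required edge.*

*(b) The aggregate K-C₀₂ inequality is facet-inducing if, and only if, $b\ne0$.*

*(c) Inequality (5) is facet-inducing if, and only if, $b\neq0$ or $e$ and $f$ lie in $M_0\cup M_K$.*

**Proof:** We begin with sufficiency. A solution in which one vehicle follows a full tour and services everything is tight, and adding $C_1$ makes it non-tight. Let $\sum_kg_k(x^k,y^k)$ be constant on the tight solutions. By Lemma 1, the $x$ part of each $g_k$ is a multiple of $a$.

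Fix two vehicles $k$ and $l$, with $k\in I_1$ and $l\in I_2$ in case (c). Subtracting multiples of the inequality and of (1), we may assume that $g_l=0$. The constant is then $0$. Write $g_k=\mu\,a(x)-u\cdot y$. It suffices to prove that $\mu=0$ and $u=0$, since $k$ is arbitrary and, in (c), the roles of $(I_1,e)$ and $(I_2,f)$ can then be exchanged.

We use only tight solutions in which all vehicles except $k$ and $l$ are idle. If $k$ services $S$ at cost $c$ in such a solution, then $u(S)=\mu c$. In particular,

$$u(E_R)=\mu\alpha.\tag{6}$$

For $d<j<K$, let $k$ follow $C_{d+1}+\dots+C_j$ and service the required edges inside $M_{d+1},\dots,M_j$. Let $l$ follow the rest of $T_{j+1}$ and service all other required edges. This solution is tight, also in (c), where $e$ and $f$ stay together. For $0<j<d$, split $T_j$ in the same way, giving $C_{j+1}+\dots+C_d$ to $k$. Taking successive differences, we obtain

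$$u(E_R(M_j))=2\mu\qquad\text{for every interior set }M_j\ne M_d.\tag{7}$$

*Case (a).* For $h\in F$, let $k$ follow $h^++h^-$ and let $l$ follow $R(F\setminus\{h\})$. The total cost is $\alpha$. Either vehicle can service any required edge inside $M_0$ or $M_K$, so $u$ vanishes on these edges and $u_h=2\beta\mu$. Now (6) and (7) give $2\beta|F|\mu=\beta|F|\mu$. Thus $\mu=0$, and then $u=0$ by (7).

*A construction for (b) and (c).* Let $F_1\subset F$ have odd size. Let $k$ follow $R(F_1)$ and let $l$ follow $R(F\setminus F_1)$, each servicing its part of $F$. The total cost is $\alpha+2-2\varepsilon$. This solution is tight in (b). It is also tight in (c) when $k$ services $e$ and $l$ services $f$, which can be arranged. Both vehicles traverse all internal edges. Hence $u$ vanishes on every internal required edge, except possibly on $e$ and $f$ in (c).

*Case (b).* Taking $F_1=\{h\}$ gives $u_h=2(K-1)\mu$ for all $h\in F$, so it remains to show that $\mu=0$. If some interior set differs from $M_d$, this follows from (7). Otherwise $K=2$ and $d=1$, so $|F|>2$ because $b\neq0$. Then (6) reads $2|F|\mu=(2+|F|)\mu$, and again $\mu=0$.

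*Case (c), with $e$ and $f$ in an interior set $M_j$.* Taking $F_1=\{h\}$ gives $u_e+u_h=2(K-1)\mu$, so $u$ has a common value $\tau$ on $F$. By (6) and (7), $\tau|F|=(\alpha-2)\mu$.

If there is an interior set other than $M_j$ and $M_d$, then (7) gives $\mu=0$. Otherwise $K=3$ and $M_d$ is interior, so $|F|\ge4$ because $b\ne0$. Comparing $|F_1|=3$ with $|F_1|=1$ gives $\tau=\mu$. Hence $|F|\mu=(|F|+2)\mu$, and again $\mu=0$. In both cases $\tau=0$, then $u_e=0$, and $u_f=0$ by (7).

*Case (c), with $e$ and $f$ in $M_0\cup M_K$.* Here $M_d$ is interior and there is another interior set, so $\mu=0$ by (7).

We can also divide $F$ into two parts of even size. One vehicle takes $C_1+\dots+C_d$, the other takes $C_{d+1}+\dots+C_K$, and each traverses half of its part of $F$ in each direction. The total cost is again $\alpha+2$. A vehicle with a nonempty part meets both $M_0$ and $M_K$. If a vehicle has an empty part, we give it the portion of the path that leads to its edge $e$ or $f$.

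Using odd or even parts as needed, we obtain tight solutions in which the edges of $F\cup\{e,f\}$ serviced by $k$ are exactly $\{e\}$, or exactly $\{e,h\}$ for any given $h\in F\setminus\{e,f\}$. Thus $u_e=u_h=0$, and $u_f=0$ by (6).

*Necessity.* If the condition in (a) fails, some class without the depot contains two required edges $e,f$. Then (4) is the average of the inequalities (5) for $(e,f)$ and $(f,e)$. Its face is contained in their proper faces, and strictly so because they have tight solutions of cost $\alpha+2$.

If the condition in (b) or (c) fails, then $b=0$, and the inequality is the sum, modulo (1), of $N$ disaggregate inequalities $\varphi(x^k,y^k)\ge0$. In (b), take $H=\emptyset$. In (c), take $H=\{e\}$ for $k\in I_1$ and $H=\{f\}$ for $k\in I_2$. As at the end of the proof of Theorem 2, such a sum does not induce a facet. ♦

**Note 2** Part (a) gives Theorem 1 of [3] and the converse discussed after it. Theorems 4 and 3 of [3] state (b) and (c), respectively, without restrictions. They fail exactly in these cases:

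- for aggregate K-C₀₂ inequalities, when $K=|F|=2$ and the depot is in $M_1$;
- for lifted inequalities, when $K=3$, $|F|=2$, the depot is in one interior set and $e,f$ are in the other.

## 4 Conclusions

The validity and facet results of [3] for disaggregate and P-aggregate K-C and K-C₀₂ inequalities follow from one count of cut traversals, one lemma on full tours and the identity $\gamma=\lambda_kb$. The same lemma gives exact facet conditions for the aggregate and lifted inequalities. We have not considered the Honeycomb inequalities, for which [3] states validity and leaves the facet question to future work.
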